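# A Direct Proof of the σ-PBVI Error Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of Wray and Zilberstein's error bound for σ-PBVI, which runs point-based value iteration (PBVI) on beliefs truncated to their largest entries. The setting is theirs: a finite discounted partially observable Markov decision process (POMDP), with exact and approximate value iteration started from the same constant vector. The proof is one induction, with no supporting lemmas and no appeal to the PBVI error bound or the Bellman contraction theorem. It also strengthens the result. For belief density $\delta_B$, retained mass $\sigma$, and discount $\gamma$, the factor $(\delta_B+2(1-\sigma))/(1-\gamma)$ becomes $(\delta_B+1-\sigma)/(1-\gamma\sigma)$. For rational $\sigma\in(0,1)$, a family of domains shows that the new bound is tight in the limit $\delta_B\to0$.**

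## I. Introduction

Exact planning in partially observable Markov decision processes (POMDPs) quickly becomes intractable, so practical solvers approximate. Point-based value iteration (PBVI) [1], [2] performs updates only at a chosen set of beliefs $B$. The σ-approximation of Wray and Zilberstein [3] makes these updates cheaper by keeping only the largest entries of each belief and renormalizing. Their main result [3, Proposition 2] bounds the error of the combined algorithm, σ-PBVI, at every horizon $t$:

$$\|V_t^{\hat B}-V_t^*\|_\infty\leqslant\frac{\overline R-\underline R}{(1-\gamma)^2}\big(\delta_B+2(1-\sigma)\big).\tag{1}$$

Here the POMDP is finite, its rewards lie in $[\underline R,\overline R]$, and both value functions start from the same constant. Every belief is within distance $\delta_B$ of $B$, and every truncation retains mass at least $\sigma$.

The shortest earlier proof we know is the original one, which builds on Pineau *et al.* [2, Lemma 1 and Theorem 3.1]. It first computes how far truncation and renormalization move a belief. It then introduces a third value function, the exact update of the approximate one, and proves a one-step error lemma for it. Finally, it splits the total error through this function, invokes the contraction property of the exact update, and sums a geometric series.

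We instead compare one optimal α-vector with one stored α-vector at a single point. That point is the truncated belief, scaled down until it fits underneath the original belief. Scaling does not change which α-vector is best. The distance to the original belief is now just the missing mass $1-\sigma$, and only the remaining mass $\sigma$ inherits error from the previous iteration. One induction then gives a stronger form of Equation 1.

Several ingredients come from earlier work. Bounding the entries of α-vectors and applying Hölder's inequality at a nearby point is due to Pineau *et al.* [1], [2]. Smith and Simmons [4] extend their argument to weighted norms, keeping its structure. Hsu *et al.* [5] derive error recurrences by transferring values between nearby beliefs. Extending value functions to unnormalized beliefs is standard [6]. Discarded probability mass has also been used to bound errors in online POMDP planning [7] and in top-$k$ attention [8]. Our contribution is to run the induction at the scaled point. We have not found this argument, or the resulting bound, in the literature.

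Section II fixes the model and the two value iterations. Section III proves that the truncation is optimal and establishes the error bound. Section IV presents a worst-case domain, and Section V concludes.

## II. Background

A POMDP $\langle S,A,\Omega,T,O,R\rangle$ has finite sets of states $S=\{1,\ldots,n\}$, actions $A$, and observations $\Omega$. Taking action $a$ in state $s$ earns $R(s,a)$ and leads to $s'$ with probability $T(s,a,s')$. The agent then observes $\omega$ with probability $O(a,s',\omega)$. The discount factor is $\gamma\in(0,1)$. With $\underline R$ and $\overline R$ the smallest and largest rewards, let

$$M=\frac{\overline R-\underline R}{1-\gamma}.$$

*Beliefs* are row vectors in the probability simplex $\triangle^n$, and *α-vectors* are column vectors. Define the column $r_a$ and the matrix $P_{a\omega}$ by

$$r_a(s)=R(s,a),\qquad P_{a\omega}(s,s')=T(s,a,s')\,O(a,s',\omega).$$

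For a belief $x$, the vector $xP_{a\omega}$ is the updated belief multiplied by $Pr(\omega|x,a)$. Each row of $\sum_\omega P_{a\omega}$ sums to one, so mass is conserved:

$$\sum_\omega\|xP_{a\omega}\|_1=\|x\|_1\qquad\text{for all }x\geqslant0.\tag{2}$$

### A. Exact and Point-Based Solution Methods

A finite set $\Gamma$ of α-vectors represents the value function $V_\Gamma(x)=\max_{\alpha\in\Gamma}x\alpha$ [9]. We use this formula for all row vectors $x\geqslant0$. An update of $\Gamma$ chooses among the *candidates*

$$C(\Gamma)=\Big\{r_a+\gamma\sum_\omega P_{a\omega}\alpha_\omega\ \Big|\ a\in A,\ \alpha_\omega\in\Gamma\text{ for each }\omega\Big\}.$$

The vectors $\alpha_\omega$ are chosen independently, so

$$\max_{\alpha\in C(\Gamma)}x\alpha=\max_{a\in A}\Big[xr_a+\gamma\sum_\omega V_\Gamma(xP_{a\omega})\Big].\tag{3}$$

For a belief $x$, the right side is the usual Bellman update.

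*Exact value iteration* keeps every candidate: $\Gamma_*^t=C(\Gamma_*^{t-1})$. *PBVI* on a belief set $\hat B$ forms $\Gamma^t$ by keeping, for each $\hat b\in\hat B$, one $\alpha\in C(\Gamma^{t-1})$ that maximizes $\hat b\alpha$. Ties are broken arbitrarily. The value functions of $\Gamma_*^t$ and $\Gamma^t$ are denoted $V_t^*$ and $V_t^{\hat B}$.

Both iterations start from the single vector whose entries all equal $\underline R/(1-\gamma)$. A common start is implicit in [3]: when all rewards are equal, Equation 1 asserts zero error. Any other common constant, such as zero, gives the same error, since adding $c$ at the start adds $\gamma^tc$ to every entry at step $t$.

## III. The σ-Approximation and Its Error

Fix a nonempty finite set $B\subseteq\triangle^n$, with density

$$\delta_B=\max_{x\in\triangle^n}\min_{b\in B}\|x-b\|_1.$$

Also fix a budget $k\in\{1,\ldots,n\}$ of non-zero entries, written $\hat r_z$ in [3]. For each $b\in B$, let $\hat I$ index $k$ largest entries of $b$, and define

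$$\sigma_b=\sum_{i\in\hat I}b_i,\qquad \hat b_i=\begin{cases}b_i/\sigma_b,&\text{if }i\in\hat I\\0,&\text{otherwise.}\end{cases}$$

Let $\sigma=\min_{b\in B}\sigma_b$, which lies in $[k/n,1]$. The algorithm *σ-PBVI* is PBVI on $\hat B=\{\hat b\mid b\in B\}$.

### A. Optimality of the Selection

The first result of [3] states that $\hat b$ is a closest belief to $b$ within the budget. The error bound does not need it, but it follows quickly from the standard overlap formula for total variation distance. The value of the distance also appears in [3] and [8].

*Proposition 1 (Correctness):* For $b\in B$ and any $b'\in\triangle^n$ with at most $k$ non-zero entries,

$$\|\hat b-b\|_1=2(1-\sigma_b)\leqslant\|b'-b\|_1.$$

*Proof:* Summing the identity $|p-q|=p+q-2\min(p,q)$ gives $\|b'-b\|_1=2-2\sum_i\min(b'_i,b_i)$. This sum has at most $k$ non-zero terms, each at most the corresponding $b_i$, so it is at most $\sigma_b$. For $b'=\hat b$ it equals $\sigma_b$. ■

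### B. Theoretical Analysis of σ-PBVI

We now prove the main result. It implies Equation 1 because $1-\gamma\sigma\geqslant1-\gamma$ and $1-\sigma\leqslant2(1-\sigma)$.

*Proposition 2 (σ-PBVI Error Bound):* With the common initialization of Section II, for every $B$, budget $k$, horizon $t\geqslant0$, and belief $x\in\triangle^n$,

$$0\leqslant V_t^*(x)-V_t^{\hat B}(x)\leqslant\epsilon,\qquad\text{where }\ \epsilon=\frac{M(\delta_B+1-\sigma)}{1-\gamma\sigma}.\tag{4}$$

*Proof:* PBVI only discards candidates, so $\Gamma^t\subseteq\Gamma_*^t$, which gives the lower bound. Each entry of a candidate is a reward plus $\gamma$ times a weighted average of earlier entries. All entries therefore stay in $[\underline R/(1-\gamma),\overline R/(1-\gamma)]$, an interval of length $M$.

We show by induction on $t$ that $V_t^*(x)\leqslant V_t^{\hat B}(x)+\epsilon\|x\|_1$ for all $x\geqslant0$. At $t=0$ the two functions agree. Let $t\geqslant1$. Both sides scale with $x$, so we may assume that $x$ is a belief.

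Take $b\in B$ closest to $x$, and set $y=\sigma\hat b$. Then $y$ has mass $\sigma$, and $y\leqslant b$ entrywise because $\sigma\leqslant\sigma_b$. Hence

$$\|x-y\|_1\leqslant\|x-b\|_1+\|b-y\|_1\leqslant\delta_B+1-\sigma.$$

Let $\beta\in\Gamma_*^t$ be optimal at $x$, with action $a$. Let $\alpha\in\Gamma^t$ be the vector kept for $\hat b$. Since $y$ is a positive multiple of $\hat b$, the vector $\alpha$ is also best in $C(\Gamma^{t-1})$ at $y$. Thus

$$\begin{aligned}
y\beta&\leqslant yr_a+\gamma\sum_\omega V_{t-1}^*(yP_{a\omega})&&\text{By the form of }\beta\\
&\leqslant yr_a+\gamma\sum_\omega V_{t-1}^{\hat B}(yP_{a\omega})+\gamma\sigma\epsilon&&\text{By induction and Equation 2}\\
&\leqslant y\alpha+\gamma\sigma\epsilon.&&\text{By Equation 3}
\end{aligned}$$

Every entry of $\beta-\alpha$ has absolute value at most $M$, so

$$\begin{aligned}
V_t^*(x)-V_t^{\hat B}(x)\leqslant x(\beta-\alpha)&=y(\beta-\alpha)+(x-y)(\beta-\alpha)\\
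&\leqslant\gamma\sigma\epsilon+M(\delta_B+1-\sigma)=\epsilon.\qquad\blacksquare
\end{aligned}$$

Compared with the earlier proof, the observation $y\leqslant b$ replaces the renormalization estimate [3, Lemma 1]. The one-step error [3, Lemma 2] is never estimated, because $\beta$ is compared with $\alpha$ directly. All that remains of the contraction theorem is conservation of mass, used for one action at one point. Taking $k=n$ gives $\sigma=1$, so the same lines also prove the PBVI bound of Pineau *et al.*

Finiteness of $B$ is only a convenience. For infinite $B$, define $\sigma$ and $\delta_B$ using infima over $B$, run the proof with any $\delta>\delta_B$, and let $\delta$ decrease to $\delta_B$.

The improvement can be substantial, given that the error never exceeds $M$. For $\gamma=\sigma=0.9$, truncation contributes $2M$ to Equation 1 and less than $0.53M$ to Equation 4. In general, the new truncation term $M(1-\sigma)/(1-\gamma\sigma)$ is strictly less than $M$.

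## IV. A Worst-Case Domain

We next show that the short proof loses nothing in the truncation term. This section is not needed for Proposition 2.

*Proposition 3 (Tightness):* Let $\gamma\in(0,1)$, let $\sigma\in(0,1)$ be rational, and let $\eta>0$. There exist a POMDP with $\underline R=0$ and $\overline R=1$, a finite set $B$ with $\delta_B\leqslant\eta$, and a budget $k$ with $\min_{b\in B}\sigma_b=\sigma$, such that for all sufficiently large $t$ and any tie-breaking,

$$\|V_t^*-V_t^{\hat B}\|_\infty\geqslant\frac{M(1-\sigma)}{1-\gamma\sigma}-\eta.$$

*Proof:* Choose a large $n$ for which $k=\sigma n$ is an integer with $2\leqslant k\leqslant n-1$. The domain has one observation, one absorbing *failure* state with zero reward, and $n-1$ *live* states. Let $u$ be the uniform belief over the live states. There are two kinds of action:

- The *safe* action pays $1-1/n$ in every live state and draws the next state from $u$.
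- For each set $I$ of $k$ live states, the action $a_I$ pays $1$ in the states of $I$ and draws the next state from $u$. Outside $I$, it pays $0$ and leads to failure.

Let $B$ be a finite set of strictly positive beliefs that has $\delta_B\leqslant\eta$ and contains the uniform belief over all $n$ states. Then $\min_{b\in B}\sigma_b=k/n=\sigma$.

All α-vectors are zero at the failure state. Write $v_t=V_t^{\hat B}(u)$, so $v_0=0$. Each $\hat b$ has exactly $k\geqslant2$ non-zero entries. It therefore puts some mass $\ell>0$ on live states, all of it within some set $I$. At step $t$, the best candidate using $a_I$ has value $\ell(1+\gamma v_{t-1})$ at $\hat b$. The best safe candidate has value only $\ell(1-1/n+\gamma v_{t-1})$. Hence σ-PBVI never keeps a safe candidate.

From $u$, each $a_I$ avoids failure with probability $p=k/(n-1)$. Thus $v_t\leqslant p(1+\gamma v_{t-1})$, and by induction $v_t\leqslant p/(1-\gamma p)$. Comparing with the plan that always takes the safe action,

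$$V_t^*(u)-V_t^{\hat B}(u)\geqslant\Big(1-\frac1n\Big)\frac{1-\gamma^t}{1-\gamma}-\frac{p}{1-\gamma p}.$$

As $n,t\to\infty$, we have $p\to\sigma$, and the right side tends to

$$\frac1{1-\gamma}-\frac{\sigma}{1-\gamma\sigma}=\frac{M(1-\sigma)}{1-\gamma\sigma}.$$

Fixing a large enough $n$ proves the claim. ■

## V. Conclusion

The σ-PBVI error bound follows from one induction once the truncated belief is scaled to lie beneath the original. Under the assumptions of [3], this argument halves the truncation term and replaces one factor $1-\gamma$ by $1-\gamma\sigma$. For rational $\sigma$, the resulting bound is tight over all finite POMDPs as $\delta_B\to0$. We make no claim that the coefficient of $\delta_B$ is optimal.
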